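# Scaled relative graphs and Nyquist diagrams of Lur'e systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed scaled relative graph (SRG) of a scalar LTI system is the hyperbolic convex hull of its Nyquist diagram. We determine when this identity survives the addition of a static Lipschitz nonlinearity, in parallel or in feedback. For complex signals and a nonlinearity that commutes with rotations, the interconnection has a Nyquist diagram of its own. Its hull equals the closed SRG, for every LTI part with connected Nyquist diagram, if and only if the closed set of difference quotients of the nonlinearity is a disc with at most round holes removed. For all these nonlinearities, round or not, and for all Lipschitz nonlinearities on real signals, we also find the smallest closed bound on the SRG that uses only the connected Nyquist diagram of the LTI part. For radial saturations and dead zones on complex signals, the exact formula extends to square multivariable systems.

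## I. Introduction

The Scaled Relative Graph (SRG), due to Ryu, Hannah and Yin [1], records the incremental gains and phases of an operator as a subset of the complex plane. Its use in control rests on a theorem of Chaffey, Forni and Sepulchre [2, Thm. 1], [3], which builds on the result of [4] for normal matrices: the SRG of a scalar linear time invariant (LTI) system is the hyperbolic convex hull of its Nyquist diagram. The linear theory has since been extended to bounded operators by Pates [5], to closed operators and multivariable transfer functions by Nauta and Pates [6], and to truncated signals in [6], [7]. For Lur'e systems, which combine LTI dynamics with a static nonlinearity, SRG methods give outer bounds and separation criteria [3], [8], [9]. To our knowledge, they have not given the SRG itself for a fixed nonlinearity and general dynamics.

This paper removes linearity from the theorem of [2]. On complex signals, among Lipschitz nonlinearities that commute with rotations, we characterize those for which the closed SRG is the hull of the Nyquist diagram whenever the LTI part has a connected Nyquist diagram. The saturation and the dead zone qualify, and the zero nonlinearity gives back the linear theorem. For every nonlinearity that does not qualify, sinusoids can underestimate the incremental gain by an arbitrarily large factor. The characterization follows from a second theorem, valid also for real signals. It identifies the best bound on the SRG that a connected Nyquist diagram can provide, for each fixed nonlinearity.

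Several earlier ideas enter. That complex gains can make a circle-type bound exact goes back to the complex Aizerman theorem of Hinrichsen and Pritchard [10]. The conservatism of the circle criterion for real gains was studied by Rump [11], and the exactness of multiplier tests for classes of nonlinearities by Kharitenko and Scherer [12]. Our convexity argument uses the time shifts of Megretski and Treil [13], and testing incremental properties on linearizations is classical [14]. Our optimal bound has the geometry of the theorems of Wielandt [15] and Choi and Li [16] on sums of normal matrices, where the relative position of the two summands is free. Here that position is fixed by the Fourier transform, and the extremal cases must be produced by one given nonlinearity.

Section II fixes notation, and Section III states the two theorems. They are proved in Section IV. Section V treats feedback and multivariable systems.

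## II. Scaled relative graphs

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. As in [2], $L_2(\mathbb F)$ consists of square-integrable signals on the whole time axis. An *increment* of a relation $P$ on a Hilbert space is a nonzero difference $(v,w)$ of two input/output pairs. It determines the conjugate points

$$
z(v,w)=\frac{\|w\|}{\|v\|}e^{\pm j\angle(v,w)},\qquad \cos\angle(v,w)=\frac{\operatorname{Re}\langle v,w\rangle}{\|v\|\|w\|},
$$

read as $0$ if $w=0$ and as $\infty$ if $v=0$. These points form $\operatorname{SRG}(P)$. We write $\overline{\operatorname{SRG}}(P)$ for its closure in the Riemann sphere $\hat{\mathbb C}$. For real $\alpha$,

$$
|z(v,w)-\alpha|=\|w-\alpha v\|/\|v\|. \tag{1}
$$

A *transfer function* is a measurable function $H(j\omega)$, finite almost everywhere. It acts by multiplying Fourier transforms, on the dense domain $\{y:H\hat y\in L_2\}$. If $\mathbb F=\mathbb R$, we require $H(-j\omega)=\overline{H(j\omega)}$. The Nyquist diagram $\operatorname{Nyq}(H)\subseteq\mathbb C$ is the essential range of $H$. We call it *connected* if its closure in $\hat{\mathbb C}$ is connected. This holds whenever $H$ is continuous as a map into $\hat{\mathbb C}$, and so for all rational functions, with or without a delay.

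A frequency $p$ is *regular* if it is a density point of $\{\omega:|H(j\omega)-H(jp)|\le\eta\}$ for every $\eta>0$. Almost every frequency is regular, and the values of $H$ at regular frequencies form a dense subset of $\operatorname{Nyq}(H)$.

## III. Scaled relative graphs of Lur'e systems

### A. Hyperbolic geometry

The Beltrami–Klein mapping is

$$
\beta(z)=\frac{|z|^2-1-2j\operatorname{Re}z}{|z|^2+1},\qquad \beta(\infty)=1 .
$$

It identifies conjugate points and maps the closed upper half of $\hat{\mathbb C}$ homeomorphically onto the closed unit disc. For an increment, $\beta(z(v,w))=Q/E$, where

$$
E=\|v\|^2+\|w\|^2,\qquad Q=\|w\|^2-\|v\|^2-2j\operatorname{Re}\langle v,w\rangle. \tag{2}
$$

A conjugation-invariant set is *h-convex* if its image under $\beta$ is convex. The closed h-convex hull of a nonempty set $A$ is $\operatorname{hco}(A)=\beta^{-1}(\overline{\operatorname{conv}}\,\beta(A))$.

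Define the radii $m_\alpha(A)=\inf_{z\in A}|z-\alpha|$ and $M_\alpha(A)=\sup_{z\in A}|z-\alpha|$. Then [5], [6]

$$
\operatorname{hco}(A)=\{z:\ m_\alpha(A)\le|z-\alpha|\le M_\alpha(A)\ \text{ for all }\alpha\in\mathbb R\}. \tag{3}
$$

Indeed, chords of the disc that avoid the point $1$ correspond to circles centred on $\mathbb R$, and a strictly separating line can be perturbed to avoid $1$. A closed h-convex set is therefore determined by its radii.

A *circular region* is a closed disc, possibly a single point, or the complement in $\mathbb C$ of a nonempty open disc. The disc with diameter $[a,b]$ is denoted by $D_{[a,b]}$.

### B. Lur'e SRGs and the Nyquist diagram

We study the parallel interconnection

$$
P=H+\phi,\qquad (Py)(t)=(Hy)(t)+\phi(y(t)).
$$

The feedback loop $y=G(u-\phi(y))$ is the inverse relation of $P$ with $H=1/G$, and is treated in Section V.

**Definition 1.** A map $\phi:\mathbb F\to\mathbb F$ is *admissible* if it is Lipschitz, $\phi(0)=0$ and, when $\mathbb F=\mathbb C$, $\phi(e^{j\theta}a)=e^{j\theta}\phi(a)$ for all $\theta$ and $a$. Its *gain set* $K$ is the closure of

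$$
K_0=\left\{\frac{\phi(a)-\phi(b)}{a-b}:a\ne b\right\}.
$$

We call $K$ *round* if every component of $\mathbb C\setminus K$ is the complement of a circular region.

The gain set is compact and connected, and is an interval when $\mathbb F=\mathbb R$. A round gain set is a closed disc from which some open discs may have been removed. Throughout, $L$ is the Lipschitz constant of $\phi$ and $S=\operatorname{Nyq}(H)$.

When $\mathbb F=\mathbb C$, the steady-state response of $P$ to $ae^{j\omega t}$ is the sinusoid $(H(j\omega)a+\phi(a))e^{j\omega t}$. Two sinusoids of the same frequency thus have an incremental complex gain in $H(j\omega)+K_0$. Accordingly, we define

$$
\operatorname{Nyq}(H+\phi)=S+K.
$$

**Theorem 1.** *Let $\mathbb F=\mathbb C$ and let $\phi$ be admissible. The following are equivalent.*

*(a) For every $H$ with connected Nyquist diagram,*

$$
\overline{\operatorname{SRG}}(H+\phi)=\operatorname{hco}\operatorname{Nyq}(H+\phi). \tag{4}
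$$

*(b) Equation (4) holds for every rational $H$, with complex coefficients, such that $H$ and $1/H$ are stable and proper.*

*(c) The gain set of $\phi$ is round.*

*If the gain set is a closed disc or a point, then (4) holds for every transfer function $H$.*

The case $\phi=0$ is the theorem of [2]. The closure is needed even there: the point $1$ lies on the Nyquist diagram of $1/(s+1)$, but is not an eigenvalue and so is not in its SRG.

To describe what happens for a general nonlinearity, put

$$
\mathcal B=\bigcap_{D\supseteq K}\operatorname{hco}(S+D),
$$

where $D$ ranges over circular regions. A *reactance function* will mean a nonempty finite sum $Z(s)=\sum_l c_ls/(s^2+q_l^2)$ with $c_l,q_l>0$. It maps the closed right half of $\hat{\mathbb C}$ into itself. Also $Z(j\omega)=jX(\omega)$, where $X$ is odd, takes every real value, and has positive derivative away from its poles. Hence $H\circ Z$ has the same Nyquist diagram as $H$. It is real if $H$ is real, and it is stable, proper and rational if $H$ is.

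**Theorem 2.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $\phi$ be admissible and let $H$ be a transfer function.*

*(i) $\overline{\operatorname{SRG}}(H+\phi)$ is h-convex, its non-real interior points belong to $\operatorname{SRG}(H+\phi)$, and*

$$
\operatorname{hco}(S+K)\subseteq\overline{\operatorname{SRG}}(H+\phi)\subseteq\mathcal B. \tag{5}
$$

*(ii) If $\mathbb F=\mathbb R$ and $K=[a,b]$, then $\mathcal B=\operatorname{hco}(S+D_{[a,b]})$.*

*(iii) If $S$ is connected, there are reactance functions $Z_n$ such that $\overline{\operatorname{SRG}}(H\circ Z_n+\phi)\to\mathcal B$ in the Hausdorff metric of the Riemann sphere.*

By (iii), no smaller closed set contains the SRGs of all systems with this nonlinearity and this Nyquist diagram.

Our main example is $\operatorname{sat}(y)=y/\max(1,|y|)$, which we define on $\mathbb C^n$ using the Euclidean norm. The next lemma is a vector form of the corner argument used for real saturations in [3].

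**Lemma 1.** *The map $F=2\operatorname{sat}-\operatorname{id}$ is nonexpansive. If $|e|=1$ and $|e'|\le1$, there are pairs with $y-y'=\varepsilon e$ and $(F(y)-F(y'))/\varepsilon\to e'$ as $\varepsilon\downarrow0$.*

*Proof.* Nonexpansiveness holds because $\operatorname{sat}$ is the projection onto a convex set. If $e'=e$, take both points inside the unit ball. Otherwise let $\nu=(e-e')/|e-e'|$, and use the real inner product of $\mathbb R^{2n}$. The condition $|e'|\le1$ is equivalent to $|e-e'|\le2\,\nu\cdot e$. So $\nu\cdot e>0$ and $e'=e-2\theta(\nu\cdot e)\nu$ for some $\theta\in(0,1]$.

Take $y=\nu+\varepsilon\theta e$ and $y'=\nu-\varepsilon(1-\theta)e$. The derivative of $F$ at $\nu$ is $I$ from inside the ball and $I-2\nu\nu^\top$ from outside. The quotient therefore tends to $e'$. ∎

With $n=1$, the gain set of the saturation is thus $D_{[0,1]}$. More generally, $a\operatorname{id}+(b-a)\operatorname{sat}$, with $a,b$ real, has the disc with diameter between $a$ and $b$ as its gain set. This includes the dead zone. Equation (4) holds for all these maps and every $H$.

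Holes do occur. For real $\tau\neq0$, the map $y\mapsto ye^{j\tau\log|y|}$ is bi-Lipschitz. Rescaling $y$ shows that its gain set is invariant under rotation. That set is therefore an annulus, which is round.

The smooth saturation $y\mapsto y\tanh(|y|)/|y|$ is not round. Its Jacobian is symmetric, with eigenvalues $\tanh(\rho)/\rho$ and $\operatorname{sech}^2\rho$ at $|y|=\rho$. These lie in $(0,1]$, and the supremum of their difference is less than $1$. Averaging the Jacobian along segments gives $K\subseteq D_{[0,1]}$ and $\max_K|\operatorname{Im}k|<1/2$. Since $0,1\in K$, roundness would force $\partial D_{[0,1]}\subseteq K$, a contradiction.

## IV. Approximating the scaled relative graph

### A. Sampling the scaled relative graph

The first two lemmas allow $H$ to be a square matrix, with $\phi$ any Lipschitz map of $\mathbb F^n$ fixing $0$.

**Lemma 2.** *The set $\beta(\overline{\operatorname{SRG}}(P))$ is convex, and its interior lies in $\beta(\operatorname{SRG}(P))$.*

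*Proof.* Take three input pairs $(y_i,y_i')$ with $y_i\ne y_i'$. Let $(E_i,Q_i)$ be the quantities (2) of their increments, and let $\kappa_i=Q_i/E_i$. Fix a large $N$. For $\theta$ in the standard simplex of $\mathbb R^3$, set

$$
\sigma_{il}=\min\{1,\max\{0,N\theta_i/E_i-l\}\},\qquad 0\le l\le N/E_i,
$$

$$
y_\theta=\sum_{i,l}\sigma_{il}\,y_i(\cdot-t_{il}),\qquad y'_\theta=\sum_{i,l}\sigma_{il}\,y'_i(\cdot-t_{il}).
$$

Let the mutual distances of the shifts $t_{il}$ tend to infinity. We have

$$
\Big|\phi\Big(\sum_i a_i\Big)-\sum_i\phi(a_i)\Big|\le2L\sum_{i<i'}\min(|a_i|,|a_{i'}|),
$$

by induction from the case of two terms. Moreover $\int|x(t)||x'(t-\tau)|\,dt\to0$ as $|\tau|\to\infty$, for any $x,x'\in L_2$. So the increment of $(y_\theta,y'_\theta)$ differs from the sum of the increments of the scaled copies by an error tending to zero. The inner products between different copies also tend to zero. Both limits are uniform in $\theta$, because each scaled increment is dominated pointwise by a fixed $L_2$ function.

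There are $\lfloor N\theta_i/E_i\rfloor$ full copies of pair $i$, and at most one partial copy. For sufficiently separated shifts, therefore,

$$
E=N+O(1),\qquad Q=N\sum_i\theta_i\kappa_i+O(1),
$$

with constants independent of $N$ and $\theta$. Thus $\theta\mapsto Q/E$ is a continuous map into $\beta(\operatorname{SRG}(P))$, uniformly within $O(1/N)$ of $\sum_i\theta_i\kappa_i$. This proves convexity of the closure.

An interior point of the closure lies inside a nondegenerate triangle with vertices $\kappa_i$ of the above kind. For large $N$, Brouwer's theorem shows that the map attains it. ∎

**Lemma 3.** *Let $p$ be a regular frequency and $x_\ell(t)=\ell^{-1/2}e^{jpt}\mathbf 1_{[0,\ell]}(t)$. There are scalar signals $\tilde x_\ell$ such that, for every vector $a$ and as $\ell\to\infty$,*

$$
\|\tilde x_\ell-x_\ell\|\to0,\qquad \|H(\tilde x_\ell a)-x_\ell H(jp)a\|\to0 .
$$

*Proof.* The spectral energy density of $x_\ell$ is a Fejér kernel centred at $p$. By the Fejér–Lebesgue theorem, its mass outside $\{\omega:|H(j\omega)-H(jp)|\le\eta\}$ tends to zero for each $\eta>0$. Obtain $\tilde x_\ell$ by restricting the spectrum of $x_\ell$ to this set, with $\eta\to0$ sufficiently slowly. ∎

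We now return to scalar $H$ and admissible $\phi$. The next lemma realizes each difference quotient at every small increment.

**Lemma 4.** *For each $k\in K_0$ there is $h>0$ such that, whenever $d\in\mathbb F$ and $|d|\le h$, some $b\in\mathbb F$ satisfies $\phi(b+d)-\phi(b)=kd$.*

*Proof.* The map $\psi=\phi-k\operatorname{id}$ is not injective, and we seek $b$ with $\psi(b+d)=\psi(b)$. We may assume $d\ne0$.

If $\mathbb F=\mathbb R$, then $\psi$ has an extremum over some interval $[\rho_0-h,\rho_0+h]$ at $\rho_0$. For $0<d\le h$, the function $\psi(b+d)-\psi(b)$ has opposite weak signs at $b=\rho_0-d$ and $b=\rho_0$, so it has a zero. Negative $d$ follows by exchanging the two points.

If $\mathbb F=\mathbb C$, put $\mu(\rho)=|\psi(\rho)|$ for $\rho\ge0$. There are $\rho_1<\rho_2$ with $\mu(\rho_1)=\mu(\rho_2)$. Indeed, if two distinct points with the same image have equal modulus $\rho$, then $\mu(\rho)=0=\mu(0)$, and otherwise we use their two moduli.

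If $\mu$ vanishes on $[0,\rho_2]$, take $b=0$ and $h=\rho_2$. Otherwise its positive maximum over $[0,\rho_2]$ is attained at an interior point $\rho_0$. Choose $h$ so that $[\rho_0-h,\rho_0+h]\subset(0,\rho_2)$ and $\mu>0$ on this interval. There, define $\gamma(\rho)=\rho\,\overline{\psi(\rho)}/\mu(\rho)$, so that $|\gamma(\rho)|=\rho$ and $\psi(\gamma(\rho))=\mu(\rho)$.

For $(\theta,\tau)\in[0,1]\times[0,|d|]$, let $\rho_-=\rho_0-\theta\tau$ and $\rho_+=\rho_0+(1-\theta)\tau$. Consider

$$
\mu(\rho_-)-\mu(\rho_+)\qquad\text{and}\qquad|\gamma(\rho_+)-\gamma(\rho_-)|-|d|.
$$

The first function is nonnegative at $\theta=0$ and nonpositive at $\theta=1$. The second is negative at $\tau=0$ and nonnegative at $\tau=|d|$. By the Poincaré–Miranda theorem, they have a common zero. This gives two points at distance $|d|$ with the same image under $\psi$. A rotation makes their difference equal to $d$. ∎

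**Lemma 5.** *Let $k:\mathbb R\to K$ be measurable with finitely many values. The SRG of the linear operator $v\mapsto Hv+kv$ on $L_2(\mathbb C)$ is contained in $\overline{\operatorname{SRG}}(P)$, for either choice of $\mathbb F$.*

*Proof.* By approximation, assume that $k$ takes values in $K_0$. Let $v\ne0$ be an $\mathbb F$-valued signal in the domain of $H$, and let $\delta>0$. Choose a simple function $v'\in L_2(\mathbb F)$ with $\|v-v'\|\le\delta$. For small $\varepsilon>0$, Lemma 4 gives a simple function $b$, vanishing where $v'$ does, with

$$
\phi(b+\varepsilon v')-\phi(b)=\varepsilon kv'.
$$

Choose $y$ in the domain of $H$ with $\|y-b\|\le\varepsilon\delta$. Then

$$
\big\|\varepsilon^{-1}\big(P(y+\varepsilon v)-Py\big)-(Hv+kv)\big\|\le4L\delta .
$$

Letting $\delta\to0$ proves the claim for $v$.

If $\mathbb F=\mathbb R$ and $v$ is complex, the operator $H+k$ is real. The quantities (2) for $v$ are then the sums of those for $\operatorname{Re}v$ and $\operatorname{Im}v$, and Lemma 2 applies. ∎

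### B. Bounding the scaled relative graph

*Proof of Theorem 2(i).* The convexity and interior statements are Lemma 2. Lemmas 3 and 5, with constant $k$, give $S+K\subseteq\overline{\operatorname{SRG}}(P)$. Convexity then gives the first inclusion in (5).

The second inclusion is the usual circle argument. An increment of $P$ has $w=Hv+kv$ with $k(t)\in K$. Suppose that $K\subseteq D=\{|z-c|\le r\}$. Writing $w-\alpha v=(H+c-\alpha)v+(k-c)v$ and using Parseval's theorem gives

$$
\big(m_\alpha(S+c)-r\big)_+\le\frac{\|w-\alpha v\|}{\|v\|}\le M_\alpha(S+c)+r. \tag{6}
$$

The two bounds are $m_\alpha(S+D)$ and $M_\alpha(S+D)$. If instead $K\subseteq D=\{|z-c|\ge r\}$, the same decomposition gives the lower bound $(r-M_\alpha(S+c))_+=m_\alpha(S+D)$, while $M_\alpha(S+D)=\infty$. In both cases, (1) and (3) give $\overline{\operatorname{SRG}}(P)\subseteq\operatorname{hco}(S+D)$. ∎

*Proof of Theorem 2(ii).* The disc $D_{[a,b]}$ is one of the regions defining $\mathcal B$, which gives one inclusion. For the other, write any circular region $D\supseteq[a,b]$ as $\{q\le0\}$, where

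$$
q(z)=\lambda|z|^2+\operatorname{Re}(\bar\zeta z)+\nu,\qquad\lambda,\nu\in\mathbb R,\ \zeta\in\mathbb C. \tag{7}
$$

If $z\in D_{[a,b]}$, then $(\operatorname{Re}z,|z|^2)$ lies in the convex hull of $\{(x,x^2):a\le x\le b\}$. Since $q(z)+q(\bar z)$ is an affine function of this point, it is nonpositive. So $D$ contains $z$ or $\bar z$.

For $s\in S$ we also have $\bar s\in S$. Hence $S+D$ contains $s+z$ or its conjugate, and $s+z\in\operatorname{hco}(S+D)$. ∎

### C. Reaching the bound

Reactance functions allow points of the Nyquist diagram to be assigned freely to finitely many frequencies. This is a simple case of positive-real interpolation [17].

**Lemma 6.** *Given distinct $p_1,\dots,p_N>0$ and any $x_1,\dots,x_N\in\mathbb R$, there is a reactance function with $Z(jp_i)=jx_i$ for all $i$.*

*Proof.* The attainable vectors $(x_i)$ form the convex cone generated by $\big(p_i/(q^2-p_i^2)\big)_i$, for $q>0$ different from all $p_i$. Let $q\to p_i$ from either side and rescale. This shows that the closure of the cone contains both signs of every coordinate vector. The cone is thus a dense convex subset of $\mathbb R^N$, so it equals $\mathbb R^N$. ∎

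Since $X$ is a local diffeomorphism, $p_i$ is regular for $H\circ Z$ whenever $x_i$ is regular for $H$.

For a $2\pi$-periodic signal $f$, let $f_+=\Pi_+f$ contain the harmonics of index $n\ge0$, and let $f_-=\Pi_-f$ contain the rest. Norms of periodic signals are root mean square values. A *square wave* is a $2\pi$-periodic function that is constant on $[0,\pi)$ and on $[\pi,2\pi)$. We use two classical results.

- *Kirchberger [18].* If the convex hulls of two sets in $\mathbb R^3$ meet, then so do the hulls of two subsets with at most five points in total.
- *Hartman–Wintner [19].* For real bounded $a$, the self-adjoint Toeplitz operator $f_+\mapsto\Pi_+(af_+)$ has spectrum $[\operatorname{ess\,inf}a,\operatorname{ess\,sup}a]$.

**Lemma 7.** *Let $\Lambda\subseteq\mathbb C$ be closed, with connected closure in $\hat{\mathbb C}$. Let $A\subset\mathbb C$ be compact and connected. Suppose that both are nonempty and that every circular region containing $A$ meets $\Lambda$. Then for each $\varepsilon>0$ there are $\lambda_\pm\in\Lambda$, a square wave $k$ with values in $A$, and a trigonometric polynomial $f\ne0$, such that*

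$$
\|kf-\lambda_+f_+-\lambda_-f_-\|<\varepsilon\|f\|.
$$

*Proof.* If $\Lambda$ meets $A$, use constants. Otherwise, view $\bar\Lambda$ and $A$ as disjoint compact subsets of the unit sphere in $\mathbb R^3$. Their convex hulls meet. If they did not, a strictly separating plane, perturbed to avoid $\infty$, would give a circular region containing $A$ and missing $\Lambda$.

Apply Kirchberger's theorem. Points of the sphere are extreme points of the ball, so neither subset is a singleton. One of them therefore has exactly two points.

Suppose that it is $\{\lambda_+,\lambda_-\}\subseteq\bar\Lambda$. Let $\mu$ be a Möbius map sending these points to $0$ and $\infty$. The arguments of the compact connected set $\mu(A)$ form an arc. If this arc were shorter than $\pi$, some disc would contain $\mu(A)$ in its interior and exclude both $0$ and $\infty$. A plane would then strictly separate $A$ from $\{\lambda_+,\lambda_-\}$, which is impossible. Hence there are $k_1,k_2\in A$ such that $\mu(k_1)/\mu(k_2)$ is negative.

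This ratio is a cross ratio, and is unchanged when the two pairs are exchanged. If the two-point subset lies in $A$, the same argument applied to $\bar\Lambda$ therefore gives the same conclusion.

Label the points so that $\lambda_+$ is finite. Take $\mu(z)=(z-\lambda_+)/(z-\lambda_-)$, or $\mu(z)=z-\lambda_+$ if $\lambda_-=\infty$. Let $k$ be the square wave with values $k_1,k_2$, and let $a=\mu(k)$. Up to a constant factor, $a$ is real and takes both signs. By the Hartman–Wintner theorem, there is $f_+$ of norm one with $\|\Pi_+(af_+)\|$ arbitrarily small.

If $\lambda_-$ is finite, put $f_-=-\Pi_-(af_+)$. Then

$$
kf-\lambda_+f_+-\lambda_-f_-=(k-\lambda_-)\,\Pi_+(af_+).
$$

If $\lambda_-=\infty$, replace it by a point of $\Lambda$ of large modulus, and put $f_-=\Pi_-(af_+)/\lambda_-$. The same expression now equals $\Pi_+(af_+)+kf_-$.

In both cases the expression can be made arbitrarily small, while $\|f\|\ge1$. Truncating the Fourier series of $f$ completes the proof. ∎

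*Proof of Theorem 2(iii).* For $\alpha\in\mathbb R$, set $\Lambda=\alpha-S$ and

$$
\underline r_\alpha=\sup_{D\supseteq K}m_\alpha(S+D)=\sup_{D\supseteq K}\operatorname{dist}(\Lambda,D),\qquad \overline r_\alpha=\inf_{D\supseteq K}M_\alpha(S+D).
$$

By (3), $m_\alpha(\mathcal B)\ge\underline r_\alpha$ and $M_\alpha(\mathcal B)\le\overline r_\alpha$.

A *test* consists of a trigonometric polynomial $f\ne0$, a square wave $k$ with values in $K$, and points $s_\pm\in S$. Its *gain* at $\alpha$ is $\|g\|/\|f\|$, where

$$
g=(k-\alpha)f+s_+f_++s_-f_- .
$$

*Step 1: tests of small gain.* Let $\rho>\underline r_\alpha$ and $A=K+\{|e|\le\rho\}$. Suppose that a circular region $D'\supseteq A$ misses $\Lambda$. The points whose closed $\rho$-disc lies in $D'$ form a circular region $D\supseteq K$ with $\operatorname{dist}(\Lambda,D)\ge\rho$. This contradicts the choice of $\rho$.

Lemma 7 therefore applies. Split its square wave as $k+e$, with $k$ in $K$ and $|e(t)|\le\rho$, and put $s_\pm=\alpha-\lambda_\pm$. This gives a test with $\|g+ef\|<\varepsilon\|f\|$, so its gain is less than $\rho+\varepsilon$.

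*Step 2: tests of large gain.* If $S$ is unbounded, $f=1$ gives arbitrarily large gains. Otherwise let $0<\rho<\overline r_\alpha$. Choose $\rho'$ larger than $\rho$ and larger than every $|\lambda-k|$ with $\lambda\in\Lambda$ and $k\in K$. Put $A=K+\{\rho\le|e|\le\rho'\}$.

Suppose that a circular region containing $A$ misses $\Lambda$, and let $U$ be its complement. On the connected set $U\times K$, the function $|z-k|$ avoids $[\rho,\rho']$. It is less than $\rho'$ on $\Lambda\times K$, so it is less than $\rho$ everywhere. Thus $U$ is a bounded open disc, say with centre $c$, and

$$
\sup_{\lambda\in\Lambda}|\lambda-c|+\max_{k\in K}|k-c|\le\rho.
$$

The left side is $M_\alpha(S+D)$ for the smallest disc $D\supseteq K$ centred at $c$. This contradicts $\rho<\overline r_\alpha$.

Lemma 7 now gives a test with $\|g+ef\|<\varepsilon\|f\|$ and $|e(t)|\ge\rho$. Its gain exceeds $\rho-\varepsilon$.

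*Step 3: realizing finitely many tests.* Take any finite list of tests. After an arbitrarily small change in their gains, each $s_\pm$ is the value of $H$ at a regular frequency. In each test, multiply $f_+$ and $f_-$ by a common factor $e^{jNt}$. This does not change the gain. Choose the integers $N$ so that all harmonics are positive and different tests use disjoint harmonics.

By Lemma 6, there is a single $Z$ such that $H\circ Z$ is regular at all these harmonics and takes the required values $s_\pm$ there. Apply Lemma 3 to each harmonic of a test, with $\ell\in2\pi\mathbb N$. We obtain signals $v_\ell$ with

$$
\frac{\|(H\circ Z+k-\alpha)v_\ell\|}{\|v_\ell\|}\longrightarrow\frac{\|g\|}{\|f\|}.
$$

By Lemma 5 and (1), $\overline{\operatorname{SRG}}(H\circ Z+\phi)$ contains a point at distance $\|g\|/\|f\|$ from $\alpha$.

*Step 4: convergence.* Enumerate the rationals, and apply Step 3 to tests of increasing accuracy at the first $n$ of them. This gives $Z_n$ such that the sets $C_n=\overline{\operatorname{SRG}}(H\circ Z_n+\phi)\subseteq\mathcal B$ satisfy

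$$
m_\alpha(C_n)\to\underline r_\alpha,\qquad M_\alpha(C_n)\to\overline r_\alpha\qquad(\alpha\in\mathbb Q).
$$

Any Hausdorff limit $C$ of a subsequence is closed, h-convex and contained in $\mathcal B$. Its radii at rational $\alpha$ are $\underline r_\alpha$ and $\overline r_\alpha$, so these are also the radii of $\mathcal B$. Radii are continuous in $\alpha$, unless identically infinite, so (3) gives $C=\mathcal B$. By compactness, the whole sequence converges. ∎

In particular, the proof shows that $m_0(\mathcal B)=\underline r_0$ when $S$ is connected.

### D. Round gain sets

*Proof of Theorem 1.* If $K$ is a closed disc or a point, it is one of the regions defining $\mathcal B$. The two sides of (5) then coincide for every $H$. The implication (a)⇒(b) is immediate.

(c)⇒(a). By (3) and (5), it suffices to prove

$$
\overline r_\alpha\le M_\alpha(S+K),\qquad\underline r_\alpha\ge m_\alpha(S+K).
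$$

The unbounded component of $\mathbb C\setminus K$ is the complement of a closed disc $D_0$ with $\partial D_0\subseteq K$. Hence $M_\alpha(S+D_0)=M_\alpha(S+\partial D_0)\le M_\alpha(S+K)$, which is the first inequality.

For the second, we may assume that $m_\alpha(S+K)=\operatorname{dist}(\Lambda,K)>0$. By connectedness, $\Lambda$ lies in one component $\mathbb C\setminus D$ of $\mathbb C\setminus K$. The region $D$ is circular and contains $K$, and $\partial D\subseteq K$. Therefore $\operatorname{dist}(\Lambda,D)\ge\operatorname{dist}(\Lambda,K)$.

(b)⇒(c). Suppose that a component $\Omega$ of $\mathbb C\setminus K$ is not the complement of a circular region. We first claim that some finite set $\Omega_0\subset\Omega\setminus\{0\}$ meets every circular region containing $K$.

If not, take increasing finite sets whose union is dense in $\Omega$, and circular regions $\{q_n\le0\}\supseteq K$ that miss them. Normalize the coefficients in (7) and pass to a limit. This gives a nonzero $q$ with $q\le0$ on $K$ and $q\ge0$ on $\Omega$. The set $\{q>0\}$ is connected, meets $\Omega$ and avoids $K$, so it lies in $\Omega$.

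If $q$ changes sign, it follows that $\Omega=\{q>0\}$. This set is not a half plane, since $\partial\Omega\subseteq K$ is bounded. If $q$ does not change sign, it has at most one zero, and $K$ is that point. In either case $\Omega$ is the complement of a circular region. This contradiction proves the claim.

Join the points of $\Omega_0$ by a path in $\Omega\setminus\{0\}$. Weierstrass approximation, corrected by interpolation, gives a polynomial $\xi$ with

$$
\Omega_0\subseteq\xi([-1,1])\subset\Omega\setminus\{0\}.
$$

For a sufficiently thin closed rectangle $V=[-1,1]+j[-\delta,\delta]$, we still have $\xi(V)\subset\Omega\setminus\{0\}$. Put $d_0=\operatorname{dist}(\xi(V),K)>0$, and define

$$
\eta_N(z)=\frac{\sum_{n=0}^Nz^{2n+1}/(2n+1)}{\sum_{n=0}^N1/(2n+1)},\qquad H_N(s)=-\xi\Big(\eta_N\Big(\frac{1-s}{1+s}\Big)\Big).
$$

On the closed unit disc, $|\eta_N|\le1$, and $\eta_N(\pm1)=\pm1$. Also $\operatorname{Im}\eta_N\to0$ uniformly there, because the Fourier partial sums of a square wave are uniformly bounded and the denominator diverges.

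For large $N$, then, $-H_N$ maps the closed right half plane, including $\infty$, into $\xi(V)$. So does $-H_N\circ Z$, for every reactance function $Z$. These transfer functions and their inverses are stable and proper, and their common Nyquist diagram $S_N$ satisfies

$$
m_0(S_N+K)\ge d_0.
$$

The image of the unit circle under $\eta_N$ passes within $o(1)$ of every point of $[-1,1]$. Thus $-S_N$ passes within $o(1)$ of every point of $\Omega_0$. Every circular region $D\supseteq K$ meets $\Omega_0$, so

$$
\underline r_0=\sup_{D\supseteq K}\operatorname{dist}(-S_N,D)\to0 .
$$

By Theorem 2(iii), $N$ and $Z$ can be chosen so that $\overline{\operatorname{SRG}}(H_N\circ Z+\phi)$ comes arbitrarily close to $0$. The hull of the Nyquist diagram stays at distance at least $d_0$ from $0$. This contradicts (b). ∎

## V. System analysis with scaled relative graphs

Let $G$ be a transfer function that is nonzero almost everywhere. Let $R_G$ be the relation on $L_2$ from $u$ to $y$ defined by $y=G(u-\phi(y))$, so that $R_G=(G^{-1}+\phi)^{-1}$. Its incremental gain is $M_0(\operatorname{SRG}(R_G))$. As usual for SRGs on $L_2$, causal stability of the loop is a separate question [8].

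Inverting a relation inverts its SRG. Since $\beta(1/z)=-\overline{\beta(z)}$, inversion also commutes with $\operatorname{hco}$. The two theorems therefore have the following consequences.

**Corollary 1.** *Let $\mathbb F=\mathbb C$, let $\phi$ be admissible with round gain set $K$, and let $\operatorname{Nyq}(G)$ be connected. Then*

$$
\overline{\operatorname{SRG}}(R_G)=\operatorname{hco}\left\{\frac{G(j\omega)}{1+kG(j\omega)}:\ \omega\text{ regular},\ k\in K\right\},
$$

*and the incremental gain of $R_G$ is the supremum of the moduli of these points.*

For example, take the complex saturation and the third order system $G=1/(s^3+5s^2+2s+1)$ plotted in [2]. With $x=\omega^2$, we have $|G^{-1}+\tfrac12|^2=x^3+21x^2-11x+\tfrac94$. The incremental gain of the nonlinear loop is exactly

$$
\Big(\min_{x\ge0}\sqrt{x^3+21x^2-11x+\tfrac94}-\tfrac12\Big)^{-1}\approx2.44 .
$$

**Corollary 2.** *Let $\mathbb F=\mathbb C$, and let $\phi$ be admissible with a gain set that is not round. There are a constant $C$ and stable proper rational functions $G_n$ such that every linear loop $G_n/(1+kG_n)$, $k\in K$, is stable with gain at most $C$, while the incremental gain of $R_{G_n}$ tends to infinity.*

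*Proof.* Take the inverses of the functions $H_N\circ Z$ from Section IV-D, and $C=1/d_0$. ∎

**Corollary 3.** *Let $\mathbb F=\mathbb R$, let $\phi$ be admissible with gain set $[a,b]$, and let $\operatorname{Nyq}(G)$ be connected. The supremum over reactance functions $Z$ of the incremental gain of $R_{G\circ Z}$ is*

$$
1\big/\operatorname{dist}\big(\operatorname{Nyq}(1/G),-D_{[a,b]}\big).
$$

*Proof.* By Theorem 2, the supremum is $1/m_0(\operatorname{Nyq}(1/G)+D_{[a,b]})$. ∎

This is the gain bound of the incremental circle criterion [3], [8]. Knowing the nonlinearity exactly cannot improve that bound if only the Nyquist diagram of $G$ is used.

Finally, the exact formula extends to several channels. Let $H$ be an $n\times n$ transfer function on $L_2(\mathbb C^n)$, and let $\phi=a\operatorname{id}+(b-a)\operatorname{sat}$, with $a,b$ real. Sinusoids are again mapped to sinusoids. Define $\operatorname{Nyq}(H+\phi)$ as the union, over regular $\omega$, of the SRGs of the maps $y\mapsto H(j\omega)y+\phi(y)$ on $\mathbb C^n$.

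**Theorem 3.** *For these $H$ and $\phi$, equation (4) holds. With $c=(a+b)/2$ and $r=|b-a|/2$, the radii of the SRG are*

$$
M_\alpha=\operatorname*{ess\,sup}_\omega\sigma_{\max}\big(H(j\omega)+(c-\alpha)I\big)+r,
$$

$$
m_\alpha=\Big(\operatorname*{ess\,inf}_\omega\sigma_{\min}\big(H(j\omega)+(c-\alpha)I\big)-r\Big)_+ .
$$

*Proof.* We have $\phi-c\operatorname{id}=\pm rF$, with $F$ as in Lemma 1. The argument for (6) shows that the SRG lies in the annuli with the stated radii.

Fix a regular $p$, and put $A=H(jp)+(c-\alpha)I$. By Lemma 1, the incremental gains of $y\mapsto Ay\pm rF(y)$ approach $|Ae+re'|$ for all $|e|=1$ and $|e'|\le1$. The extreme values of this expression are $\sigma_{\max}(A)+r$ and $(\sigma_{\min}(A)-r)_+$. So $\operatorname{Nyq}(H+\phi)$ has exactly the stated radii, and by (3) its hull contains the closed SRG.

Conversely, for $y_0\in\mathbb C^n$, Lemma 3 and the Lipschitz property give

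$$
P(\sqrt\ell\,\tilde x_\ell y_0)=\big(H(jp)y_0+\phi(y_0)\big)\sqrt\ell\,x_\ell+o(\sqrt\ell)
$$

in $L_2$. Applying this to two vectors shows that $\operatorname{Nyq}(H+\phi)\subseteq\overline{\operatorname{SRG}}(P)$. Lemma 2 completes the proof. ∎

For $a=b=0$, these are the linear gain formulas of [6], [7].

## VI. Conclusions

The identity between the closed SRG and the hull of the Nyquist diagram does not require linearity. For complex signals and Lipschitz nonlinearities that commute with rotations, it holds for all LTI parts with connected Nyquist diagram precisely when the gain set is round. For every admissible nonlinearity, real or complex, the region $\mathcal B$ is the best closed bound that a connected Nyquist diagram provides.

These results do not determine the SRG of an individual system whose gain set is not round, which includes every nonlinear $\phi$ on real signals. They show that any improvement on $\mathcal B$ in that case must use more about the dynamics than the Nyquist diagram, such as the order of the system or the way the diagram is traversed.
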